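# The Reward of a Forecast Cannot Be Approximated: Finite-State Forecasts in Multi-Currency Trading with Commission

Claude

*Autonomous unpublished manuscript*

## Abstract

In al-Binali's risk-reward framework, an investor states a forecast and a risk tolerance and then looks for the tolerable strategy that does best when the forecast is right. We ask whether this search can be automated. We study bidirectional trading with bounded rates, no short positions and no fixed horizon, under forecasts described by finite graphs.

With at least 49 currencies, any positive rational commission, and rate bounds wide enough to cover that commission, it cannot. No algorithm approximates the optimal reward within any constant factor, and none always produces a strategy within a constant factor of the best. This holds at every risk tolerance, even when the optimal competitive ratio is given. In contrast, for any number of currencies and any commission, we give a decidable characterization of the finite-state forecasts that permit a finite ratio. With two currencies, or without commission, we find the optimal reward of a finite-state instance in polynomial time.

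**Keywords:** Bidirectional trading, Competitive analysis, Forecast, Reward, Risk, Transaction costs, Undecidability.

# Chapter 1: Introduction

An investor with an opinion about the market wants to know what the opinion is worth, and how to act on it without losing too much if it is wrong. Al-Binali [1] made both questions precise without using probabilities. A forecast is a set of possible futures. A strategy is acceptable if its competitive ratio is within a stated factor of the best possible. Its reward measures the improvement it achieves on the forecast.

He found optimal strategies for particular forecasts, and proposed to continue with others, such as low volatility and support levels. For bidirectional trading, where the unrestricted ratio is infinite, he asked which forecasts make the comparison of strategies meaningful [1, Section 6.2.4].

Behind these proposals lies a general question: is there a method that takes a forecast and returns its reward and a best strategy? We study this for forecasts that a finite automaton can check. When rates are quoted on a finite grid, this class contains the forecasts proposed in [1, Section 6.2.1]. We allow $d$ currencies and a proportional commission, and obtain three results.

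- **Which forecasts give a finite ratio.** A finite-state forecast permits a finite ratio exactly when each component of its graph has a memoryless rule that keeps up with the offline optimum. This condition is in NP. When it fails, every strategy loses an exponential factor (Theorem 3.1).

- **When the reward can be found.** Suppose that the set of possible inputs is also finite-state and has a finite optimal ratio. With two currencies, or without commission, the optimal reward and an optimal strategy can be computed in polynomial time (Theorem 3.2).

- **In general the reward cannot be found.** This is our main result. Take $d\ge49$, any positive rational commission, and rate bounds wide enough to cover it. For every constant $K>1$, it is undecidable whether a given forecast is worthless or has reward at least $K$ (Theorem 5.6 and Corollary 5.7). No algorithm always returns a strategy within a factor $K$ of optimal (Theorem 5.8).

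The difficulty in the main result is that trading has no chance moves. The investor chooses every proportion in which money is divided. Threats from the market can force exact proportions on an investor with no slack, but an approximately optimal investor has slack. Our construction therefore has to survive a constant relative error, chosen by the investor, in every operation.

Chapter 2 gives the definitions and reviews earlier work. Chapter 3 proves the positive results. Chapter 4 builds a forecast from a list of counter machines, and Chapter 5 computes its reward. Chapter 6 concludes.

# Chapter 2: Online Trading and the Risk-Reward Framework

## 2.1 Definitions and Concepts

There are $d$ currencies. The investor starts with one unit of currency 1 and trades under the following rules, where $0<\kappa\le1$ and $0<m<M$ are rational.

1. Each period reveals a *rate vector* $e\in[m,M]^d$, giving the price of each currency in a common accounting unit.
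2. The investor then makes finitely many conversions. Converting $x$ units of currency $j$ yields $\kappa x\,e(j)/e(l)$ units of currency $l$. Thus $1-\kappa$ is the commission. Holdings must stay nonnegative.
3. The number of periods is not announced.

For a finite sequence $\sigma$ of rate vectors, $\mathbf{perf}_A(\sigma)$ is the value of the final holdings of the online strategy $A$ at the final rates. The offline optimum is $\mathbf{perf}(\sigma)$. Strategies are deterministic; money is divisible, so a randomized strategy can be replaced by its expectation.

For a set $F$ of sequences, put
$$r(F)=\inf_A\sup_{\sigma\in F}\frac{\mathbf{perf}(\sigma)}{\mathbf{perf}_A(\sigma)}.$$

The following notions are from [1]. Let $\Sigma$ be the set of possible inputs and $F\subseteq\Sigma$ a *forecast*. The *competitive ratio* $r_A$ and the *restricted ratio* $\hat r_A$ are the suprema of $\mathbf{perf}/\mathbf{perf}_A$ over $\Sigma$ and over $F$. With $r^\star=r(\Sigma)$, the *risk* of $A$ is $r_A/r^\star$. For a tolerance $t\ge1$, the optimal restricted ratio and the optimal *reward* are
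$$\hat r^\star=\inf\{\hat r_A: r_A\le t\,r^\star\},\qquad f^\star=r^\star/\hat r^\star .$$
A forecast with $f^\star=1$ is worthless.

## 2.2 Finite-State Forecasts

Take a finite directed graph with a start vertex and some end vertices. Each vertex $v$ is labelled by a rational rate vector $e_v$, and the successors of a vertex have distinct labels. We assume that every vertex lies on a walk from the start to an end. The label sequences of these walks form a *finite-state* set.

An *instance* consists of finite-state sets $F\subseteq\Sigma$ with $r(\Sigma)<\infty$, and a rational tolerance $t\ge1$.

## 2.3 Routes

A *route* is a way of trading that holds one currency at a time and always converts all of it. A conversion moves a fraction of a holding. Hence, over any stretch of periods, the investor's money can be divided into finitely many *parcels*, each of which follows a route. In particular, the offline optimum is achieved by a route.

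**Lemma 2.1** *For every strategy $A$ there is a randomized online route whose expected holdings always equal the holdings of $A$.*

**Proof:** Whenever $A$ converts a fraction $x$ of its currency $j$, the route makes the same conversion with probability $x$ if it holds $j$. The claim follows by induction on the conversions. ■

## 2.4 Previous Work

### 2.4.1 Trading and Forecasts

El-Yaniv, Fiat, Karp and Turpin [7] introduced the competitive analysis of currency trading. Fung [9] treats bidirectional trading with a bounded number of trades. Optimal trade-offs of al-Binali's kind are known for one-way trading with a predicted maximum rate, through the work of Sun *et al.* [18] and Angelopoulos *et al.* [4]. Each of these papers fixes the form of the forecast.

Our market is a special case of Kabanov's currency model [10]. The two-currency algorithm in Section 3.2 adapts the concave-function method for hedging under transaction costs [17]. The memoryless rules of Section 3.1 are related to the pruning of weighted automata studied by Aminof, Kupferman and Lampert [3].

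### 2.4.2 Hardness Results

Burley and Irani [5] show that determining the behaviour of an optimal algorithm for a given task system is PSPACE-hard. Svozil [19] shows that no computable trading rule gains on every computable price path. That statement does not concern forecasts or competitive ratios.

Condon and Lipton [6], building on Freivalds [8], show that the maximum acceptance probability of a probabilistic automaton cannot be approximated; see also [11, 16]. From them we take two ideas: representing counts by exponentially small quantities, and repeating a computation until its small effect accumulates. Their transition probabilities are fixed by the automaton.

Paul *et al.* [13] let a memoryless player choose the probabilities, and use side tests to force the intended choice. They obtain undecidability of an exact threshold. We also use side tests, but against a player with unlimited memory, and we obtain a gap.

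Storing a counter together with its negative is a standard device for weighted automata [2].

# Chapter 3: What Can Be Computed

## 3.1 Forecasts with a Finite Ratio

The *gain* of a route is the logarithm of the factor by which it multiplies its number of units. Put $\rho_u(j,j)=0$ and $\rho_u(j,l)=\ln(\kappa e_u(j)/e_u(l))$ for $j\ne l$. A route that enters the period at $u$ in currency $j$ and leaves in currency $l$ gains at most $\rho_u(j,l)$. Equality holds if it converts at most once. Let $\bar\rho=\max|\rho_u(j,l)|$.

A *component* is a strongly connected component $\Gamma$ of the graph that contains an edge. A *rule* on $\Gamma$ consists of:

- a nonempty set of *positions* $(v,j)$, where $v\in\Gamma$ and $j$ is a currency;
- for each position $(v,j)$ and each edge $v\to u$ of $\Gamma$, a next position $(u,l)$.

From any position, a rule defines a memoryless online route. The rule is *perfect* if the amount by which any route outgains it is bounded, uniformly over starting positions and walks in $\Gamma$.

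**Theorem 3.1** *Let $F$ be finite-state, with any $d$ and $\kappa$. Then $r(F)<\infty$ if and only if every component has a perfect rule. This condition is in NP. If it fails, then for every strategy and all large $n$, some sequence in $F$ of length at most $n$ forces a ratio $e^{\Omega(n)}$.*

**Proof:** Suppose that perfect rules exist. The positions of a rule cover every vertex of its component. On entering a component, convert into a position of its rule and follow the rule. Elsewhere, do nothing. A walk meets each component in a single stretch and has boundedly many other periods. This strategy's gain is therefore within a constant of that of every route. The final rates differ by a factor of at most $M/m$, so $r(F)<\infty$.

To check a rule, form the graph on triples $(v,j,j')$, where $(v,j)$ follows the rule and $j'$ moves freely. Give the edge to $(u,l,l')$ the weight $\rho_u(j',l')-\rho_u(j,l)$. The rule is perfect exactly when no cycle has positive weight. The Bellman–Ford algorithm, applied to the rational exponentials of the weights, tests this in polynomial time.

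Now suppose that $\Gamma$ has no perfect rule. Let the market walk randomly in $\Gamma$, choosing outgoing edges uniformly. Choosing currencies to maximize the average gain is a finite communicating Markov decision problem. Its optimality equation has a solution [14]: there are a number $\lambda$ and a function $\beta$ with
$$\lambda+\beta(v,j)=\mathbb E_u\max_l\big[\rho_u(j,l)+\beta(u,l)\big].\tag{3.1}$$
Fix maximizing choices and restrict them to a recurrent class of the resulting Markov chain. This gives a rule. It is not perfect, so on some walk $w$ from some position $(v_0,j_0)$, a route outgains it by at least $2\bar\rho+1$.

Let $\sigma$ consist of a fixed walk to $v_0$, then $n$ random steps in $\Gamma$, then a shortest walk to an end vertex. Run the rule from $(v_0,j_0)$, and divide the random steps into windows of a sufficiently large fixed length. Whatever the past, each window has probability bounded away from zero of containing a visit to $(v_0,j_0)$ followed by $w$. So, for some $c>0$, at least $3cn$ windows contain one, except with probability $e^{-\Omega(n)}$. In each such window an offline trader can switch to the better route and back, and still outgain the rule by 1.

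For any online route, (3.1) shows that the sum of its terms $\rho$ over the first $i$ random steps, plus its current $\beta$, minus $\lambda i$, is a supermartingale with bounded increments. For the rule it is a martingale. By Azuma's inequality, except with probability $e^{-\Omega(n)}$, the online route gains at most $(\lambda+c)n$ and the rule gains at least $(\lambda-c)n$. The offline trader then gains at least $(\lambda+2c)n$.

The remaining periods change the comparison by a constant factor, and no route ever exceeds $\mathbf{perf}$. Lemma 2.1 now gives $\mathbb E[\mathbf{perf}_A(\sigma)/\mathbf{perf}(\sigma)]\le e^{-\Omega(n)}$ for every $A$. ■

## 3.2 Two Currencies, or No Commission

**Theorem 3.2** *If $d=2$ or $\kappa=1$, then $r^\star$, $f^\star$ and a description of an optimal risk-tolerant strategy can be computed from an instance in polynomial time.*

**Proof:** Run the graph of $F$ alongside that of $\Sigma$, adding a dead state to the former. Give each vertex $v$ of the product a *demand* $y_v\ge0$, meaning that $\mathbf{perf}_A\ge y_v\,\mathbf{perf}$ on every walk ending at $v$. We show that the demands can be met exactly when a linear system of polynomial size, linear also in the $y_v$, is feasible.

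This suffices. Maximizing a common demand at the end vertices of $\Sigma$ gives $1/r^\star$. Then fix the demand $1/(tr^\star)$ at those that are not ends of $F$, and maximize a common demand at the ends of $F$. The result is $1/\hat r^\star$.

**Case 1: $\kappa=1$.** Along an edge $v\to u$, $\mathbf{perf}$ is multiplied by $\mu_{vu}=\max_j e_u(j)/e_v(j)$. The unknowns are vectors $x_v\ge0$, subject to
$$\langle e_v,x_v\rangle\ge y_v,\qquad \langle e_u,x_v\rangle\ge\mu_{vu}\langle e_u,x_u\rangle,$$
and $\langle e_v,x_v\rangle\le1$ at the start vertex. Given a solution, the investor can always afford to hold $\mathbf{perf}\cdot x_v$, which meets the demands.

Conversely, suppose that $A$ meets the demands. Take walks ending at $v$ on which $\mathbf{perf}_A/\mathbf{perf}$ tends to its infimum over such walks. Let $x_v$ be a limit point of the holdings divided by $\mathbf{perf}$. These vectors satisfy the system.

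**Case 2: $d=2$.** Let $W_j$ be the largest amount of currency $j$ obtainable so far. A period with rates $e$ either leaves $W$ unchanged or sets $W_2/W_1$ to $\kappa^{\pm1}e(1)/e(2)$. So there are polynomially many reachable states $p=(v,W_2/W_1)$. A transition $p\to p'$ multiplies $W_1$ by a known factor $\mu_{pp'}$.

Represent holdings $(x_1,x_2)$ by the line $x(z)=zx_1+(1-z)x_2$ on $[0,1]$. Define $z_v^-\le z_v^0\le z_v^+$ by letting $z/(1-z)$ equal $\kappa$, $1$ and $1/\kappa$ times $e_v(1)/e_v(2)$. Call $[z_v^-,z_v^+]$ the *spread*. Converting currency 1 rotates the line about $z_v^-$, raising it on the left. Converting currency 2 rotates it about $z_v^+$, raising it on the right. Neither raises it on the spread.

The unknowns are nonnegative concave functions $\psi_p$, linear between consecutive points of the set consisting of $0$, $1$ and all the $z_v^-,z_v^0,z_v^+$. We require:

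1. $\psi_p(z_v^0)\ge y_v\max\{z_v^0,\,(1-z_v^0)W_2/W_1\}$;
2. $\psi_p\ge\mu_{pp'}\psi_{p'}$ on the spread of $p'$;
3. $\psi_p(z)\le z$ on the spread, when $p$ is the start state.

If $A$ meets the demands, take at each breakpoint the infimum of $x(z)/W_1$ over walks ending in $p$. This gives a solution.

Conversely, given a solution, we maintain $x\ge W_1\psi_p$ on $[0,1]$, which meets the demands. On arrival at $p$, the concave function $D=W_1\psi_p-x$ is nonpositive on the spread. Suppose it is positive somewhere, say to the left. Convert the least amount of currency 1 that makes $D\le0$ on $[0,z_v^-]$. Then $D$ vanishes at some point left of $z_v^-$, so concavity gives $D\le0$ on $[z_v^-,1]$ too. In particular $x_1=x(1)\ge0$, so the trade is affordable. ■

# Chapter 4: Building a Forecast from Counter Machines

For the rest of the paper, fix
$$d\ge49,\qquad \kappa<1,\qquad \kappa M>m.$$
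Choose a rational $g>1$ with $\kappa g^6\le1$ and $g\le\kappa M/m$, and put
$$\eta=\frac{1-1/g}{4},\quad \theta=1-\eta,\quad \gamma=\frac{\eta}{100},\quad \theta_1=\theta-\gamma,\quad \theta_2=\theta-2\gamma,\quad \varepsilon=\frac1{50}.$$
Notice that $\theta-\theta_2=\varepsilon\eta$.

The market will consist of phases, one for each machine. In each phase the investor can take a safe return of $\theta_1$ relative to the offline optimum. The better return $\theta$ will be attainable exactly when the machine never halts.

## 4.1 Accounts and Steps

We use 24 *accounts*: a *pool* $P$, a *bank* $B$ and 22 *registers*. Each account has a *home* currency and a *transit* currency. The home currency of $P$ is currency 1. One further currency is the *signal*.

A *step* is a list of *transfers* $a\to a'$ between accounts, each with a rational factor $\tau\in[1-3\eta,1]$.

A period *offers* the conversion from $j$ to $l$ with factor $\tau$ if $e(j)=g^3$, $e(l)=\kappa g^2/\tau$, the signal has a rate in $[1/g,1)$, and every other rate is 1. These rates lie in $[\kappa g^2,g^3]$. Multiplying all rates by $M/g^3$ puts them in $[m,M]$ and changes no ratio.

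A step is realized by the following periods, in order.

1. For each transfer $a\to a'$, offer the conversion from the home of $a$ to the transit currency of $a'$, with the transfer's factor.
2. For each account, offer the conversion from its transit currency to its home, with factor 1.

A route through the step is *regular* if it makes one offered conversion of each kind and no other conversion. It then carries out a listed transfer.

**Lemma 4.1** *A regular route multiplies its units by $g^2\tau$, where $\tau$ is the factor of its transfer. Any other route multiplies them by at most $g$.*

**Proof:** An offered conversion multiplies units by $g\tau\le g$. Any other conversion multiplies them by at most $g^{-2}$. Indeed, if it goes into $l$ from a currency other than $j$, its multiplier is at most $\tau/g^2$. If it goes into any other currency, its multiplier is at most $\kappa g^4\le g^{-2}$.

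Two successive offered conversions of the same kind must be separated by an unoffered one. So a route with $u$ unoffered conversions has at most $u+2$ offered ones, and its multiplier is at most $g^{2-u}$. This settles $u\ge1$. An irregular route with $u=0$ makes at most one conversion. ■

From now on we divide all holdings by $g^2$ at every step. A regular parcel is then multiplied by the factor of its transfer. An irregular parcel may end in any currency, but is multiplied by at most $1/g=1-4\eta$.

The *balance* of an account is the holding of its home currency, and we denote it by the account's name. We write $S$ for the total number of units in all currencies, and $q=S-B$.

In the steps below, unspecified factors are 1. An account $a$ not named as a source has the single transfer $a\to a$, unless we say otherwise.

## 4.2 Tests and Register Instructions

A *test* is a linear form $\ell=\sum c_a a$ in some of the registers, with nonzero coefficients $c_a\in[-2,1]$. To *settle* it is to play the step that sends each of these registers to $B$ with factor $\theta+\eta c_a$. The empty test is allowed.

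Four registers have special roles: a reference $G$, a guard $C$, an error register $E$ and a scratch register $R$. We use the following instructions, where $\lambda\in\{1/4,1,2\}$.

| Instruction | First step | Test | Second step |
|---|---|---|---|
| sweep | $P$ and every register $\to G$ | none | none |
| halve | $G\to G$, $G\to R$ | $G-R$ | $R\to P$ |
| assign $x\leftarrow\lambda y$ | $P\to P$, $P\to R$ | $(\lambda y-R)/\max(1,\lambda)$ | $x\to P$, $R\to x$ |
| surrender $x$ | $x\to E$, $x\to P$ | none | none |

Where a test is shown, the market chooses between playing the second step and settling the test. Settling ends the current *round*, which is defined in Section 4.5.

## 4.3 Counting with Inexact Multiplication

A two-counter machine starts with both counters at zero. An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. Every program can be effectively translated into such a machine that halts exactly when the program does [12].

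We translate a machine into a nondeterministic program with six variables $J,X_1,X_2,Z,U,V$ and three kinds of command:

- **guess** $X$, which sets $X$ to any integer at least $2^{16}$;
- $X:=Y$;
- **check** $W\approx X\cdot Y$.

A *run* is a path from the start to the halt instruction, together with the guessed values. It is *exact* if $W=XY$ at every check. It is *plausible* if $XY/8<W<8XY$ at every check.

Define two subroutines:

- up$(X)$: $U:=X$; guess $X$; check $X\approx U\cdot J$.
- down$(X)$: $U:=X$; guess $X$; check $U\approx X\cdot J$.

Counter $i$ with value $a$ is represented by $X_i\approx J^{2a+2}$. The program is as follows.

1. At the start: guess $J$; guess $X_1$; check $X_1\approx J\cdot J$; $X_2:=X_1$; $Z:=J$.
2. Before each increment or branch: $U:=Z$; guess $Z$; guess $V$; check $U\approx Z\cdot V$.
3. For an increment: up$(X_i)$ twice.
4. For a zero branch: check $X_i\approx J\cdot J$.
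5. For a decrement branch: down$(X_i)$ three times, then up$(X_i)$.

The run chooses freely between the branches. Item 2 forces the base $J$ to exceed the total error that a plausible run can accumulate.

**Lemma 4.2**

(a) *If the machine halts, then for every integer $H\ge2^{16}$ there is an exact run with all values in $[H,H^c]$. Neither $c$ nor the number of commands depends on $H$.*

(b) *If there is a plausible run, then the machine halts.*

**Proof:** (a) If the machine halts after $T$ instructions, take $J=H^{T+1}$, always guess $V=H$, and follow the computation.

(b) Use binary logarithms and put $j=\log J$. Each check has logarithmic error less than 3. Item 2 therefore lowers $\log Z$ by more than 13. Since $\log Z\ge16$, a run that reaches its $s$-th increment or branch has $j>16+13s$.

Suppose the first $s-1$ of these followed the true computation, and counter $i$ now equals $a$. Each made at most four checks involving $X_i$, so
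$$|\log X_i-(2a+2)j|<3+12(s-1).$$
If $a\ge1$, then $\log X_i>2j+3$, which excludes the zero branch. If $a=0$, three downs would give $\log X_i<-j+12s<0$, which excludes the decrement branch. By induction the run follows the true computation to its halt. ■

## 4.4 Compiling the Program

Give each variable $X$ two registers $X^+,X^-$. Do the same for three *gauges* $L_1,L_2,L_3$. With $G,C,E,R$, this makes 22 registers. Define:

- load$(L,X)$: $L^+\leftarrow X^+$; $L^-\leftarrow X^-$.
- tick$(L)$: $L^+\leftarrow L^+/4$; $L^-\leftarrow2L^-$.
- close$(L)$: surrender $L^+$; surrender $L^-$.

The commands are compiled as follows. The market chooses every number of repetitions.

- **guess $X$:** $X^+\leftarrow G$; $X^-\leftarrow G$; then at least $2^{16}$ repetitions of ($X^+\leftarrow2X^+$; $X^-\leftarrow X^-/4$). The number of repetitions is the guessed value.
- **$X:=Y$:** $X^+\leftarrow Y^+$; $X^-\leftarrow Y^-$.
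- **check $W\approx X\cdot Y$:**

```
load(L1, W); load(L2, X)
repeat {
    tick(L2); load(L3, Y)
    repeat { tick(L3); tick(L1) }
    close(L3)
}
close(L2); close(L1)
```

**Lemma 4.3** *Suppose that $G>0$, every assignment $x\leftarrow\lambda y$ of a compiled run sets $x$ to exactly $\lambda y$, and every surrendered balance is less than $G$. Then the run is plausible.*

**Proof:** A gauge loaded with the value $X$ and ticked $n$ times holds $2^{X-2n}G$ and $2^{n-2X}G$. Both are less than $G$ only if $X/2<n<2X$. In a check, the total number of ticks of $L_1$ therefore lies in $(XY/4,4XY)$ and also in $(W/2,2W)$. Hence $XY/8<W<8XY$. ■

## 4.5 Rounds, Phases and the Instance

A *round* for a machine consists of the following parts, unless it is ended early by a settlement.

1. Sweep; halve five times; $C\leftarrow G$.
2. Repeat any number $N\ge0$ of times: halve; $C\leftarrow C/4$.
3. Play a compiled run, following each of its assignments by $C\leftarrow2C$.
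4. Settle either $E+C-G$ or the empty test.

A *phase* for a machine consists of the following parts.

1. **Opening.** A step whose only transfers are $P\to P$ with factor 1 and $P\to B$ with factor $\theta_1$.
2. **Lottery.** The step $P\to P$, $P\to G$, $P\to R$. Then either $G-2R$ or $R-2G$ is settled.
3. **Rounds.** Any number of rounds.
4. **Closing.** $B\to P$ with factor 1, and every other account $\to P$ with factor $\theta$. A *bad closing* uses $\theta_1$ in place of $\theta$.

Given machines $\mathcal C_1,\dots,\mathcal C_k$, let $\Sigma$ consist of one phase for each machine in order, followed by a final period in which all rates are equal. Let $F$ be the forecast that no closing is bad.

The permitted sequences of steps are the walks of a finite control graph that can be computed from the machines. Replace each step of this graph by its periods, and give each resulting vertex its own rational signal rate. This shows that $\Sigma$ and $F$ are finite-state. All labels are distinct, so the forecast merely lists which rate vectors may follow which.

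**Lemma 4.4** *On every sequence in $\Sigma$, the offline optimum ends with $S=1$.*

**Proof:** No factor exceeds 1. In each phase, an offline route stays in $P$ at the opening and then enters the lottery register whose coefficient will be 1. It reaches $B$ with factor $\theta+\eta=1$, and waits there until the closing. ■

The ratio of a strategy on a sequence is thus the reciprocal of its final total $S$.

# Chapter 5: Analysis of the Forecast

## 5.1 Machines That Do Not Halt

**Trading Strategy 1**

Starting a phase with all money in $P$, use only regular transfers, as follows.

1. Stay in $P$ during the opening and the lottery.
2. At the start of each round, set $\Lambda=q/32$.
3. In a halving, move exactly half of $G$ to $R$.
4. In an assignment $x\leftarrow\lambda y$, move $\min(\Lambda,\lambda y)$ to $R$.
5. In a surrender, raise $E$ as far as possible without exceeding $G$, and send the rest to $P$.

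After the first five halvings, each of the 22 registers holds at most $\Lambda$. The pool therefore holds at least $10\Lambda$, and rule 4 is affordable.

**Lemma 5.1** *If the machine does not halt, Trading Strategy 1 multiplies $S$ over the phase by at least $\theta$, or by at least $\theta_1$ if the closing is bad.*

**Proof:** Before the closing, the quantity $B+\theta q$ changes only at settlements, where it changes by $\eta\ell$. We show that every test has $\ell\ge0$. This is immediate except for $E+C-G$, where we may assume $G>0$.

Part 3 of the round begins with $G=2^{-N}\Lambda$ and $C=4^{-N}\Lambda$. Let the compiled run contain $n$ assignments, not counting those to $C$. There are two cases.

- If $n\ge N$, then at the end $C=\min(\Lambda,2^n4^{-N}\Lambda)\ge G$.
- If $n<N$, no variable or gauge register exceeds $2^nG<\Lambda$, so all their assignments are exact. By Lemmas 4.2(b) and 4.3, some surrendered balance is at least $G$. Hence $E=G$.

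So at the closing, $B+\theta q$ is at least $\theta$ times the initial total. A normal closing yields this amount. A bad closing yields $B+\theta_1q\ge(\theta_1/\theta)(B+\theta q)$. ■

## 5.2 Machines That Halt

We now consider an arbitrary strategy. For a test $\ell=\sum c_aa$, put
$$\ell^\varepsilon=\sum(c_a+\varepsilon)a,$$
summed over the same registers. For $w\in[\theta_2,\theta]$, put $\Phi_w=B+wq$. The *irregular volume* of a step is the total initial size of its irregular parcels.

**Lemma 5.2** *Within the lottery and the rounds, settling $\ell$ increases $\Phi_w$ by at most $\eta\ell^\varepsilon$. Any other step decreases $\Phi_w$ by at least $\eta$ times its irregular volume.*

**Proof:** Per unit of initial size, an irregular parcel contributes at least $\theta_2>1-3\eta$ before the step and at most $1-4\eta$ after it. A regular parcel keeps its contribution unless it comes from a settled register. A parcel from a settled register $a$, regular or not, contributes at most $\theta+\eta c_a$ afterwards. Its increase is at most $\theta-w+\eta c_a\le\eta(c_a+\varepsilon)$. ■

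To keep the potential from falling, the investor need not follow the instructions exactly. An error of a few percent in each is harmless. The next lemma shows that this freedom does not save the investor from a halting computation.

**Lemma 5.3** *If the machine halts, there is a path $\pi$ through parts 1–3 of a round with the following property. If the investor starts with $q>0$ and every parcel is regular along $\pi$, then some test available along $\pi$ or at its end has $\ell^\varepsilon<0$.*

**Proof:** Take the exact run of Lemma 4.2(a) with parameter $H$. Tick each gauge exactly as many times as the value loaded into it; this is possible because $W=XY$ in every check. We choose $H$, and then $N$, below.

Suppose that every test has $\ell^\varepsilon\ge0$, and put $\omega=2^{1/4}>1.18$. After the sweep, $G=q$ and all other registers are empty. The register $R$ is empty before each later instruction.

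A halving splits $G$ into $G'$ and $R$ with $(1+\varepsilon)G'\ge(1-\varepsilon)R$. Hence
$$G'\ge(1-\varepsilon)G/2\ge G/(2\omega).\tag{5.1}$$
In particular $G$ stays positive.

For an assignment, the test bounds $R$ by $\lambda y$ times $1.08/0.98$, $1.02/0.98$ or $1.02/0.96$, according as $\lambda=1/4$, $1$ or $2$. In every case the new balance satisfies
$$x\le\omega\lambda y.\tag{5.2}$$

During part 3, $G$ is constant. Consider a register surrendered from a gauge that was loaded with the value $X$. It descends from $G$ through one initialization, at most two copies, one load, $X$ doublings and $X$ quarterings. By (5.2), its balance is at most
$$\omega^4(2\omega)^X(\omega/4)^XG=2\cdot2^{-X/2}G\le2\cdot2^{-H/2}G.$$
The number of surrenders is bounded by a polynomial in $H$. Fix $H$ so large that these bounds give $E\le G/4$ at the end.

This fixes the number $n$ of assignments in the compiled run. By (5.1) and (5.2), at the end
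$$C/G\le\omega\,(\omega^2/2)^N(2\omega)^n=\omega\,2^{-N/2}(2\omega)^n.$$
Fix $N$ so that this is at most $1/4$. The test $E+C-G$ then has
$$\ell^\varepsilon\le(1+\varepsilon)G/2-(1-\varepsilon)G<0,$$
a contradiction. The choices of $H$ and $N$ did not depend on the investor. ■

**Lemma 5.4** *If the machine halts, there is $\delta>0$ such that, against any strategy and from any holdings, some round decreases $\Phi_{\theta_2}$ by at least $\eta\delta q$. Here $q$ is measured at the start of the round.*

**Proof:** We claim that for some $\delta>0$, every way of trading along $\pi$ has either total irregular volume at least $\delta q$, or a test with $\ell^\varepsilon\le-\delta q$. This is trivial if $q=0$, so scale to $q=1$.

If the claim fails, there is a sequence of plays whose irregular volume tends to zero and whose tests all have $\ell^\varepsilon\ge-o(1)$. The path $\pi$ has finitely many transfers outside the bank, and the amounts sent through them are bounded. Pass to a subsequence on which these amounts converge. Money initially outside the home currencies is irregular in the first step, so it vanishes in the limit. The limit is therefore a regular play with $q=1$ in which every test has $\ell^\varepsilon\ge0$. This contradicts Lemma 5.3.

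Now consider what the strategy would do along $\pi$. If some test has $\ell^\varepsilon\le-\delta q$, the market follows $\pi$ to that test and settles it. Otherwise it follows all of $\pi$ and settles the empty test. In both cases Lemma 5.2 gives the decrease. ■

**Lemma 5.5** *Let a strategy begin a phase with total $S$, and let it hold $q$ outside the bank after the opening. The market can complete the phase so that the new total $S'$ satisfies any chosen one of the following.*

(a) *$S'\le\theta_1S+\gamma q\le\theta S$, with a normal closing.*

(b) *$S'\le\theta_1S$, with a bad closing.*

(c) *If the machine halts: $S'\le\theta_1S-\gamma q+\xi$, with a normal closing, for any prescribed $\xi>0$.*

**Proof:** In the opening, parcels reach the bank with factor at most $\theta_1$, and reach anything else with factor at most 1. So afterwards $q\le S$ and $B\le\theta_1(S-q)$.

In the lottery, the market puts the coefficient $-2$ on the larger of $G$ and $R$. Then $\ell^\varepsilon\le0$. By Lemma 5.2, after the lottery,
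$$\Phi_w\le\theta_1S+(w-\theta_1)q\qquad\text{for all }w\in[\theta_2,\theta].\tag{5.3}$$
A normal closing yields at most $\Phi_\theta$, and a bad one at most $\Phi_{\theta_1}$. Closing at once proves (a) and (b).

For (c), play rounds as in Lemma 5.4, and let $q_i$ be the amount outside the bank before the $i$-th. Since $\Phi_{\theta_2}\ge0$, the sum of the $q_i$ converges. Close normally as soon as $2\gamma q_i\le\xi$. Then $S'\le\Phi_\theta=\Phi_{\theta_2}+2\gamma q_i$. The rounds did not increase $\Phi_{\theta_2}$, so (5.3) completes the proof. ■

## 5.3 The Optimal Reward

**Theorem 5.6** *Fix $d\ge49$ and rational $\kappa,m,M$ with $0<\kappa<1$ and $0<m<\kappa M$. From two-counter machines $\mathcal C_1,\dots,\mathcal C_k$ one can compute finite-state sets $F\subseteq\Sigma$ such that, if exactly $h$ of the machines halt, then for every tolerance $t\ge1$,*
$$r^\star=\theta_1^{-k},\qquad \hat r^\star=r(F)=\theta_1^{-h}\theta^{-(k-h)},\qquad f^\star=(\theta/\theta_1)^{k-h}.$$

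**Proof:** Take the sets of Section 4.5. Let $A^\star$ bank all its money at the opening of each phase whose machine halts, keeping it there by regular transfers until the closing. In the other phases let it use Trading Strategy 1. By Lemma 5.1, it ends with at least $\theta_1^k$ on $\Sigma$, and with at least $\theta_1^h\theta^{k-h}$ on $F$.

By Lemma 5.5(b), no strategy guarantees more than $\theta_1^k$ on $\Sigma$. By Lemma 5.5(a) and (c), with $\xi\to0$, none guarantees more than $\theta_1^h\theta^{k-h}$ on $F$. Lemma 4.4 turns these totals into ratios. Thus $A^\star$ has risk 1 and is optimal on $F$ among all strategies. ■

**Corollary 5.7** *Under the assumptions of Theorem 5.6, fix a tolerance $t\ge1$ and a constant $K>1$. No algorithm distinguishes instances with $f^\star=1$ from instances with $f^\star\ge K$, even when it is given $r^\star$. Consequently none of $f^\star$, $\hat r^\star$ and $r(F)$ can be approximated within any constant factor.*

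**Proof:** Choose $k$ with $(\theta/\theta_1)^k\ge K$ and use $k$ copies of one machine. Distinguishing the two cases decides whether it halts. On these instances $\hat r^\star=r(F)=r^\star/f^\star$, and $r^\star$ is known. ■

## 5.4 Finding a Strategy

An investor might hope to trade well without ever learning the reward. Corollary 5.7 does not exclude this: with $k$ copies of one machine, dividing the money between the two candidate strategies loses only a factor of 2.

Call an algorithm a *synthesizer* if, on every instance, it outputs a program for a strategy. The program must terminate with rational trades on every prefix of a sequence in $F$. We place no limit on running time, and do not even require the strategy to respect the risk tolerance.

**Theorem 5.8** *Under the assumptions of Theorem 5.6, for every synthesizer, every rational $t\ge1$ and every $K>1$, there is an instance with tolerance $t$ on which the synthesized strategy $A$ has $\hat r_A>K\hat r^\star$.*

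**Proof:** Choose $k$ with $(1-\gamma/4)^k<1/K$. By Kleene's recursion theorem [15], a program may use its own code. Define a program $\Pi$ with input $s\in\{1,\dots,k\}$ as follows.

First, $\Pi$ constructs machines $\mathcal C_1,\dots,\mathcal C_k$ such that $\mathcal C_i$ halts exactly when $\Pi(i)$ does. It builds their instance and runs the synthesizer to obtain $A$. None of this depends on $s$.

It then builds a sequence phase by phase. In phase $i$ it plays the opening against $A$ and computes the quantities $S$ and $q$ of Lemma 5.5. Call the phase *bold* if $q\ge S/2$.

- If $i=s$, then $\Pi$ halts if the phase is bold, and loops forever otherwise.
- If $i<s$, then $\Pi$ searches in a fixed order for a completion of the phase with a normal closing. It requires $S'\le(\theta_1-\gamma/4)S$ if the phase is bold, and $S'\le(\theta-\gamma/4)S$ otherwise.

We show by induction that the required completion exists in every phase $i\le k$. The earlier searches succeed, so $\Pi(i)$ reaches phase $i$. Hence $\mathcal C_i$ halts exactly when this phase is bold. If it is bold, Lemma 5.5(c) with $\xi=\gamma S/4>0$ supplies the completion. If it is not, Lemma 5.5(a) gives $S'\le(\theta-\gamma/2)S$.

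The $k$ completions, followed by the final period, form a sequence in $F$. If $h$ phases are bold, then exactly $h$ machines halt, and $A$ ends with at most
$$(\theta_1-\gamma/4)^h(\theta-\gamma/4)^{k-h}\le(1-\gamma/4)^k\,\theta_1^h\theta^{k-h}<\frac1{K\hat r^\star}.\qquad■$$

# Chapter 6: Conclusion

## 6.1 Contributions

Chapter 3 characterized the finite-state forecasts under which bidirectional trading has a finite ratio. It also solved finite-state risk-reward instances with two currencies or without commission. Chapters 4 and 5 showed that with 49 currencies, a positive commission and $\kappa M>m$, neither the reward nor a good strategy can be computed to within a constant factor. The obstacle is not the risk constraint or the offline problem. In the hard instances, the optimal strategy has risk 1, and both $r^\star$ and the offline optimum are explicit.

## 6.2 Future Work

The hard forecasts are artificial, and the proof needs sequences of unbounded length. It does not rule out efficient methods for particular families of forecasts. We have not tried to minimize the number of currencies, and the cases $3\le d\le48$ remain open. Theorem 5.8 concerns a uniform method; we do not know whether some single finite-state forecast has no computable near-optimal strategy.
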